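# Adapting to a Reliable Network Path: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A source repeatedly chooses a path to a receiver over links that fail adversarially. When a message is lost, the source learns only the first failed link on its path. Awerbuch and Mansour showed that an efficient algorithm can keep its failure rate within a vanishing term of the additive fault cost of any fixed path. We prove their theorem from a single potential inequality, using no outside results. The same argument improves their average regret from order $T^{-1/6}$ to order $T^{-1/2}$, where $T$ is the number of steps.

## 1. INTRODUCTION

Suppose that a sender must fix the whole route of a message in advance, and that one broken link is enough to lose the message. A negative acknowledgment names the link at which the message stopped, and says nothing about the links beyond it. Over time, the sender would like to do about as well as a good fixed route.

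The main theorem of Awerbuch and Mansour [4] gives such a guarantee. Their proof unfolds the network into levels and places an adversarial bandit algorithm at every node. An induction on the levels, which invokes the regret theorem of [1], solves an auxiliary broadcast tree problem. A single path gives no feedback to most nodes, so they then pass to phases, insert exploration steps, and show that with high probability every node gets an unbiased sample in every phase.

We need none of these steps. Our algorithm keeps a weight on each edge, draws a route with probability proportional to the product of its weights, and lowers the weight of the one edge named in a negative acknowledgment. The observation behind the proof is that *the hidden faults never have to be estimated*. The algorithm pays exactly one unit per reported fault, while the additive cost of a fixed path counts all its faults, reported or not. Overlooking a fault therefore errs in the harmless direction.

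**Related work.** Our tools are standard. The potential comes from the analysis of weighted majority [9], division by the sampling probability from [1], and the sampling of paths by dynamic programming from [12]. The closest algorithm is that of György, Linder, Lugosi and Ottucsák [6], which combines these tools but observes every edge of the chosen path. It is known that forced exploration is unnecessary when one works with losses [5, Section 3.1]. Deliberate underestimates of losses are used in [7, 10], and our update is a rounded form of a logarithmic estimate that appears in Neu [10]. Our contribution is to notice that these tools apply directly to first-failure feedback.

Awerbuch and Kleinberg [3] study routing when the total additive cost of the chosen path is observed. Awerbuch, Holmer, Rubens and Kleinberg [2] study routing against adaptive adversaries. First-failure feedback with independent random faults is treated in [8, 11].

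**Structure of this paper.** Section 2 gives the model and the theorems. Section 3 describes the algorithm, and Section 4 contains the proofs.

## 2. MODEL

### 2.1 The network description

**Network structure.** The network is a directed graph $G=(V,E)$ with $n$ nodes, $m$ edges and maximum in-degree $d$. Parallel edges are permitted, and a bi-directional link counts as two edges. The receiver $r$ is reachable from the source $s\ne r$.

**Fault model.** For $t=1,\dots,T$, let $f(e,t)=1$ if edge $e$ is down at time $t$, and $f(e,t)=0$ otherwise. These values are arbitrary. The additive and binary costs of a path $P$ are
$$\mathtt{Acost}(P,t)=\sum_{e\in P}f(e,t),\qquad \mathtt{Bcost}(P,t)=\max_{e\in P}f(e,t).$$

**Path acks.** At time $t$ the source chooses a path $P_t$ from $s$ to $r$. If $P_t$ contains a down edge, the first such edge is *reported* to the source. Otherwise the source learns that the message arrived.

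### 2.2 Statement of Problem

Write $\mathtt{Acost}(P)$ and $\mathtt{Bcost}(P)$ for the averages over the $T$ steps. The cost of an online algorithm $A$ is
$$\mathtt{Bcost}(A)=\frac1T\sum_{t=1}^T\mathbb{E}\,[\mathtt{Bcost}(P_t,t)],$$
where the expectation is over its random choices. As in [4], $T$ is known in advance, and we seek a polynomial-time algorithm whose cost is not much above $\mathtt{Acost}(P)$ for any fixed $s$–$r$ path $P$. Removing cycles cannot increase $\mathtt{Acost}$, so it suffices to compete with simple paths.

### 2.3 Our Results

Our algorithm, the Reported Edge Algorithm ($REA$), takes a hop bound $h$ with $\mathrm{dist}(s,r)\le h\le n$. It runs in time polynomial in the size of $G$ and in $T$.

**THEOREM 2.1.** *For every $s$–$r$ path $P$ with at most $h$ edges,*
$$\mathtt{Bcost}(REA)\le \mathtt{Acost}(P)+3\sqrt{\frac{mh\ln(d+1)}{T}}.$$

This implies the end to end theorem [4, Theorems 2.2 and 6.8], with $REA$ in place of the algorithm used there.

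**THEOREM 2.2.** *Let $d\le n$, and run $REA$ with $h=n$. For every $s$–$r$ path $P$, of any length $H$,*
$$\begin{aligned}\mathtt{Bcost}(REA)&\le \mathtt{Acost}(P)+3\sqrt{n\ln(n+1)/T^{1/3}}\\ &\le H\cdot\mathtt{Bcost}(P)+3\sqrt{n\ln(n+1)/T^{1/3}}.\end{aligned}$$

The error term in [4] is $O\big(H\sqrt{n\log(Tn)/T^{1/3}}\big)$, so Theorem 2.2 saves a factor of $H$. The condition $d\le n$ is automatic without parallel edges, and [4] also uses it to derive Theorem 6.8. Theorem 2.1 holds for every $d$. We neither use nor reprove the auxiliary broadcast tree theorem of [4].

## 3. OUR ALGORITHM

### 3.1 Notations

A *route* is a walk from $s$ to $r$ with at most $h$ edges. Counting backwards from $r$, there are at most $d+\dots+d^h\le(d+1)^h$ routes. Put $L=h\ln(d+1)$.

Each edge has a positive weight $w(e)$. The weight $w(Q)$ of a walk $Q$ is the product of its edge weights, with multiplicity. Define
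$$Z=\sum_{\text{routes }Q}w(Q),\qquad x(e)=\frac1Z\sum_{\text{routes }Q\ni e}w(Q).$$
We write $[\,\cdot\,]$ for the indicator of a condition.

### 3.2 Reported Edge Algorithm (REA)

The algorithm has a rational parameter $\eta>0$, fixed in Section 4.1. Initially all weights are $1$. Each time step has two parts.

**Selection step:** Draw a route $Q_t$, choosing $Q$ with probability $w(Q)/Z$. Remove its cycles, if any, and send the message along the resulting path $P_t$.

**Update step:** If an edge $e$ is reported, multiply $w(e)$ by
$$\frac{k}{k+1},\qquad\text{where } k=\lceil x(e)/\eta\rceil .$$
No other weight changes.

Note that $x(e)$ is the probability that $Q_t$ contains $e$. In particular, a reported edge has $x(e)>0$, and so $k\ge1$.

## 4. ANALYSIS OF OUR ALGORITHM

### 4.1 Analysis of the cost

Fix a simple $s$–$r$ path $P$ with at most $h$ edges, and consider the potential
$$\Phi=\ln Z-\ln w(P).$$
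Initially $\Phi\le L$. Since $P$ is a route, $\Phi\ge0$ at all times. Let $\Delta$ denote the change in a quantity during step $t$.

**LEMMA 4.1.** *Conditioned on any history before time $t$,*
$$\mathbb{E}\big[\Delta\Phi+\eta\,\mathtt{Bcost}(P_t,t)\big]\le\eta\,\mathtt{Acost}(P,t)+2\eta^2m .$$

PROOF. If no edge is reported, then $\Delta\Phi$ and $\mathtt{Bcost}(P_t,t)$ are both zero.

Suppose that $e$ is reported, and write $x=x(e)$, so that $x/\eta\le k\le x/\eta+1$. The routes through $e$ carry a fraction $x$ of $Z$, and each loses at least a fraction $1/(k+1)$ of its weight. Using $\ln(1+y)\le y$, we get
$$\Delta\ln Z\le-\frac{x}{k+1}\le-\frac{\eta x}{x+2\eta}\le-\eta+\frac{2\eta^2}{x}$$
and
$$-\Delta\ln w(P)=[e\in P]\,\ln\Big(1+\frac1k\Big)\le[e\in P]\,\frac{\eta}{x}.$$
In this case $\mathtt{Bcost}(P_t,t)=1$, so adding the two bounds gives
$$\Delta\Phi+\eta\,\mathtt{Bcost}(P_t,t)\le\frac{\eta\,[e\in P]+2\eta^2}{x(e)}.$$

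An edge $e$ can be reported only if it is down and lies on $Q_t$. Hence it is reported with probability *at most* $f(e,t)\,x(e)$. The factors $x(e)$ cancel, and the expectation is at most
$$\sum_{e\in E}f(e,t)\big(\eta\,[e\in P]+2\eta^2\big)\le\eta\,\mathtt{Acost}(P,t)+2\eta^2m.\qquad\square$$

PROOF OF THEOREM 2.1. Take expectations in Lemma 4.1 and sum over $t$. The total change in $\Phi$ is at least $-L$, so dividing by $\eta T$ gives
$$\mathtt{Bcost}(REA)\le\mathtt{Acost}(P)+\frac{L}{\eta T}+2\eta m .$$
Choose $\eta=c\sqrt{L/(mT)}$, with $c\in[\frac12,1]$ such that $\eta$ is a rational of $O(\log(nmT))$ bits. The last two terms then sum to $(1/c+2c)\sqrt{mL/T}\le3\sqrt{mL/T}$. $\square$

PROOF OF THEOREM 2.2. Let $a=n/T^{1/3}$. If $a\ge1$, the error term exceeds $1$ and the first inequality is trivial. If $a<1$, then $m\le nd\le n^2$ gives $mh/T\le a^3\le a$, and the first inequality follows from Theorem 2.1. The second holds because $\mathtt{Acost}(P,t)\le H\cdot\mathtt{Bcost}(P,t)$. $\square$

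The proof never uses that the reported edge is the first down edge of $P_t$; any down edge of $P_t$ would serve. It also allows the faults at time $t$ to depend on the earlier steps, provided that the costs of $P$ are replaced by their expectations.

### 4.2 Analysis of the running time

**CLAIM 4.2.** *Each step of $REA$ takes $O((n+m)h)$ arithmetic operations and random choices, on rationals of polynomial length.*

PROOF. Let $Z_j(v)$ be the total weight of the walks from $s$ to $v$ with at most $j$ edges, where the empty walk has weight $1$. Then $Z_{-1}(v)=0$, and for $0\le j\le h$,
$$Z_j(v)=[v=s]+\sum_{e=(u,v)}w(e)\,Z_{j-1}(u).$$
This computes $Z=Z_h(r)$. Repeating the computation with $w(e)$ set to zero gives $(1-x(e))Z$, and hence $x(e)$ for the reported edge $e$.

To draw $Q_t$, start at $(v,j)=(r,h)$ and pick a term on the right-hand side with probability proportional to its value. If it is the term $[v=s]$, stop. If it is the term of $e=(u,v)$, prepend $e$ to the walk and continue from $(u,j-1)$. For each route $Q$, the probabilities of the choices that produce it telescope to $w(Q)/Z$.

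Finally, the edge weights have a common denominator $D$ that is a product of at most $T$ integers $k+1\le1/\eta+2$. Each $Z_j(v)$ is an integer multiple of $D^{-j}$ and is at most $(d+1)^j$. All the numbers therefore have polynomial length. $\square$
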